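# A Sharp Condition on Uncoordinated Step Sizes for Online Gradient Tracking over Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study online gradient tracking on a fixed undirected network where every agent has its own constant step size, the local losses are smooth and convex, and their sum is strongly convex. Small enough step sizes are known to give a dynamic regret bound that is free of the horizon. We determine how large they can be when gradient variation is measured at the minimizers. For every network and every vector of step sizes, we find a critical smoothness constant. Below it, the bound holds at all condition numbers. Above it, the regret can grow exponentially although both path-lengths vanish. For positive semidefinite weights, we estimate this constant through a Poisson equation on the network, and we find the worst-case step-size threshold at every condition number $\kappa\ge2$ up to absolute constants. We also give step sizes that succeed on all quadratic losses with fixed Hessians but fail when ill-conditioned Hessians drift arbitrarily slowly.

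## I. INTRODUCTION

In distributed online optimization, a network of agents follows the minimizer of a sum of private losses that change over time. A natural goal is a dynamic regret bound that depends on how much the losses change and not on the horizon. Such bounds hold for centralized, smooth and strongly convex problems [1]. Zhang, Ravier, Zavlanos and Tarokh [2] obtained one for networks by gradient tracking, in terms of the path-lengths of the minimizers and of the gradients. For a common step size, it is enough to measure the change of the gradients at the minimizers [3], [4]. A growing number of consensus steps per round removes that term altogether [5].

The algorithm of [2] lets each agent choose its own step size. Its analysis shows that some small step sizes work, and gives an explicit range only when they are equal. Offline, unequal step sizes were studied in [6], [7] under restrictions on their heterogeneity, and in [8], [9] without such restrictions. These conditions are sufficient only, and [7] leaves tightness open. Exact worst-case rates are known for related methods with static losses and a common step size [10].

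Here we find how far the result of [2] can be extended, with gradient variation measured at the minimizers. Let the local losses be convex and $L$-smooth. For every network and vector of step sizes, we define a number $\Theta$. The horizon-free bound holds at all condition numbers if $L\Theta<1$, and fails exponentially at some condition number if $L\Theta>1$.

For positive semidefinite weights $W$ we can say more. Let the step sizes lie in $[(1-\delta)\alpha,\alpha]$, and let $\psi$ solve $(I-W)\psi=(\alpha_i-\bar\alpha)_i$, where $\bar\alpha$ is their mean. Up to an additive $3\alpha$, the number $\Theta$ lies between the standard deviation and the range of $\psi$. Thus, on a ring of $n$ agents, one agent that *halves* its step size shrinks the admissible $\alpha$ by a factor of order $n$. Over all such networks with spectral gap at least $\gamma$, the threshold at condition number $\kappa\ge2$ is
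$$\alpha L\asymp\min\Big\{1,\ \frac{\gamma}{\delta}+\frac{\gamma}{\kappa\delta^3}\Big\}.$$

Our sufficiency proofs use the circle criterion, following the feedback view of algorithms in [11], [12]. Converse theorems for such criteria are classical when dynamic time-varying perturbations are allowed [13], and rotating trajectories serve as counterexamples for the heavy-ball method in [14]. Our converse must realize the perturbation by one convex loss per agent. It does so with an extra coordinate that redistributes a violation of the criterion among the agents.

Section II fixes the setting. Section III treats a given network, and Section IV accounts for the condition number. Section V works out examples, and Section VI concludes.

## II. Review and Preliminaries

At time $t$, agent $i\in\{1,\dots,n\}$ holds $x_{i,t}\in\mathbb R^d$ and observes a gradient of its loss $f_{i,t}$. Let $f_t=\sum_if_{i,t}$ have minimizer $x_t^\star$. We stack the agents' vectors, let $n\times n$ matrices act on the agent index, and write $g_t(x)=(\nabla f_{i,t}(x_i))_i$ and $g_t^\star=g_t(\mathbf 1x_t^\star)$. Bars denote averages over agents. Complex inner products are conjugate-linear in the first argument, and $\asymp$ means equality up to absolute constant factors.

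The dynamic regret is $R_T^d=\frac1n\sum_{i}\sum_{t=0}^T\big(f_t(x_{i,t})-f_t(x_t^\star)\big)$. The two path-lengths are
$$\mathcal P_T=\sum_{t<T}\|x_{t+1}^\star-x_t^\star\|,\qquad \mathcal V_T^\star=\sum_{t<T}\|g_{t+1}(\mathbf 1x_t^\star)-g_t(\mathbf 1x_t^\star)\|.$$
The second comes from [3]. It is dominated by the measure $\mathcal V_T$ of [2], which takes a supremum over all points.

**Assumption II.1.** Each $f_{i,t}$ is convex and $L$-smooth, and $f_t/n$ is $\mu$-strongly convex.

We write $\kappa=L/\mu$. The losses are *agentwise strongly convex* if each $f_{i,t}$ is itself $\mu$-strongly convex.

**Assumption II.2.** The matrix $W$ is symmetric with nonnegative entries, $W\mathbf 1=\mathbf 1$, and $\|W-J\|\le1-\gamma$ for some $\gamma\in(0,1]$, where $J=\mathbf 1\mathbf 1^T/n$.

Let $\Lambda=I-W$. We call $W$ *lazy* if it is positive semidefinite. The step sizes satisfy $0<(1-\delta)\alpha\le\alpha_i\le\alpha$, and we put $A=\mathrm{diag}(\alpha_i)$ and $\ell=\alpha L$. The algorithm of [2] starts from any $x_0$ and $y_0=g_0(x_0)$, and iterates
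$$x_{t+1}=W(x_t-Ay_t),\qquad y_{t+1}=Wy_t+g_{t+1}(x_{t+1})-g_t(x_t).\tag{1}$$

Let $C_1=\|\bar x_0-x_0^\star\|$, $C_2=\|x_0-\mathbf 1\bar x_0\|$ and $C_3=\|y_0-\mathbf 1\bar y_0\|$. We say that (1) is *horizon-free* on a class of losses if there is a $K$ such that, for all losses in the class, all $x_0$ and all $T$,
$$\sum_{t=0}^T\|x_t-\mathbf 1x_t^\star\|\le K(C_1+C_2+C_3+\mathcal P_T+\mathcal V_T^\star).\tag{2}$$

We omit the global Lipschitz assumption of [2], since no strongly convex function on $\mathbb R^d$ satisfies it. If the local losses are $L_f$-Lipschitz on a set containing the iterates and minimizers, then $R_T^d$ is at most $\sqrt nL_f$ times the left side of (2). This yields the regret bound of [2]. Without that condition, $R_T^d$ is at most $L/2$ times the square of the left side.

We say that (1) *diverges* on a sequence of losses if $\mathcal P_T=\mathcal V_T^\star=0$ for all $T$, while $R_T^d$ grows exponentially for some $x_0$. Our examples have changing Hessians, for which $\mathcal V_T$ is infinite. They therefore limit bounds in terms of $\mathcal V_T^\star$ and do not contradict [2].

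## III. Algorithm and Performance Analysis

Put $e_t=x_t-\mathbf 1x_t^\star$, $u_t=g_t(x_t)-g_t^\star$ and $p_t=y_t-u_t$. Then (1) becomes
$$\begin{aligned}e_{t+1}&=W\big(e_t-A(p_t+u_t)\big)-\mathbf 1(x_{t+1}^\star-x_t^\star),\\ p_{t+1}&=Wp_t-\Lambda u_t+(g_{t+1}^\star-g_t^\star),\end{aligned}\tag{3}$$
with $p_0=g_0^\star$ and $\mathbf 1^Tp_t=0$. The *unforced system* is (3) without the last term of each line. A *mode* at $z\in\mathbb C$ is a complex triple $(e,p,u)$ with $\mathbf 1^Tp=0$ such that $z^t(e,p,u)$ solves the unforced system.

For $|z|\ge1$ and $z\ne1$, put $s=z-1$ and $M=zI-W=sI+\Lambda$. The modes at $z$ are given by an arbitrary $u$ and
$$p+u=sM^{-1}u,\qquad e=-G(z)u,\qquad G(z)=sM^{-1}WAM^{-1}.\tag{4}$$
At $z=1$, the second line of (3) shows that $p+u$ is constant across agents. Summing the first line over the agents shows that this constant is zero. Hence every mode at $z=1$ satisfies
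$$p=-u,\qquad\Lambda e=0,\qquad\langle e,u\rangle=0.\tag{5}$$

The quantity that decides the behavior of (1) is
$$\Theta=\sup_{|z|=1,\ z\ne1}\theta(z),\qquad\theta(z)=\lambda_{\max}\Big(-\tfrac12\big(G(z)+G(z)^*\big)\Big).$$
On the unit circle $M^{-1}-J/s$ is bounded, and therefore so is $G(z)-\bar\alpha J/s$. Since $\mathrm{Re}(1/s)=-1/2$ there, $\Theta$ is finite. The test vector $\mathbf 1$ gives $\Theta\ge\bar\alpha/2$.

We first record what the losses imply about $(e_t,u_t)$.

**Lemma III.1.** Let Assumptions II.1 and II.2 hold. Put $m=\min\{\ell,\gamma\}/(3\kappa)$, or $m=\ell/\kappa$ for agentwise strongly convex losses. Then the forms
$$Q_0=\mathrm{Re}\langle e,u\rangle-\frac{\|u\|^2}L,\qquad Q_1=\mathrm{Re}\langle e,u\rangle+\frac{\langle e,\Lambda e\rangle-m\|e\|^2}\alpha$$
are nonnegative at $(e_t,u_t)$ for all $t$.

*Proof.* The claim for $Q_0$ is co-coercivity, and the agentwise claim for $Q_1$ is strong monotonicity. For the general case, drop the index $t$ and let $\phi_i(w)=f_i(x^\star+w)-f_i(x^\star)-\langle\nabla f_i(x^\star),w\rangle$. Convexity gives $\phi_i(e_i)\le\langle e_i,u_i\rangle$. By smoothness and Young's inequality,
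$$\phi_i(\bar e)\le\phi_i(e_i)+\frac{\|u_i\|^2}{2L}+L\|e_i-\bar e\|^2\le\tfrac32\langle e_i,u_i\rangle+L\|e_i-\bar e\|^2.$$
The left sides sum to at least $\frac\mu2\|Je\|^2$. Therefore
$$\|e\|^2\le\frac3\mu\langle e,u\rangle+(2\kappa+1)\|e-Je\|^2\le\frac{3\kappa}\ell\,\alpha\langle e,u\rangle+\frac{3\kappa}\gamma\langle e,\Lambda e\rangle,$$
which gives $Q_1\ge0$. ∎

Let $F_h$ be the matrix of the unforced system closed by $u=he$, acting on states $\xi=(e,p)$ with $\mathbf 1^Tp=0$. We call a matrix *stable* if its spectral radius is less than one.

**Lemma III.2.** Suppose that $F_L$ is stable and that, for some $\tau>0$, the form $Q=Q_0+\tau Q_1$ is negative on all nonzero modes with $|z|=1$, $z\neq1$. Then (1) is horizon-free on the corresponding class of Lemma III.1.

*Proof.* By (5), $Q$ is also negative on the nonzero modes at $z=1$. Substituting $u=Le+w$, write the unforced system as $\xi^+=F_L\xi+Bw$.

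We use the strict Kalman–Yakubovich–Popov lemma [15]. It assumes that $F_L$ has no eigenvalue on the unit circle, and that a Hermitian form $Q$ with real coefficients is negative at $((zI-F_L)^{-1}Bw,w)$ for all $|z|=1$ and $w\ne0$. It provides a real quadratic form $V$ such that
$$V(\xi^+)-V(\xi)+Q<0\quad\text{for all }(\xi,w)\ne0.$$

For $w=0$ we have $Q\ge0$, because $m\le\ell$. As $F_L$ is stable, $V$ is therefore positive definite. It follows that there is $\varrho<1$ with $V(\xi^+)\le\varrho^2V(\xi)$ whenever $Q\ge0$. By Lemma III.1 and the triangle inequality for the norm $\sqrt V$,
$$\sqrt{V(\xi_{t+1})}\le\varrho\sqrt{V(\xi_t)}+K'\big(\|x_{t+1}^\star-x_t^\star\|+\|g_{t+1}^\star-g_t^\star\|\big)$$
for a constant $K'$. Moreover, $\sum_{t<T}\|g_{t+1}^\star-g_t^\star\|\le\mathcal V_T^\star+\sqrt nL\mathcal P_T$, $\|e_0\|\le\sqrt nC_1+C_2$, and $\|p_0\|\le C_3+L\|e_0\|$. Summing over $t$ gives (2). ∎

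**Lemma III.3.** If $L\Theta<1$, the hypotheses of Lemma III.2 hold for every $\mu\in(0,L]$.

*Proof.* On the modes with $|z|=1$, $z\ne1$, we have $Q_0\le-(1/L-\Theta)\|u\|^2$. Since $(I-J)G(z)$ is bounded, $Q_1$ is at most a constant times $\|u\|^2$. So a small $\tau$ works.

For $0<h\le L$, the relation $u=he$ implies $Q_0\ge0$. Together with (5), this shows that $F_h$ has no eigenvalue on the unit circle. To locate the eigenvalues, we may take $d=1$. The block triangular matrix $F_0$ has a simple eigenvalue $1$, and its other eigenvalues lie inside the circle. The right eigenvector is $(\mathbf 1,0)$, and the left one has first block $\mathbf 1^T$. This eigenvalue therefore moves to $1-h\bar\alpha+o(h)$. Thus $F_h$ is stable for small $h>0$, and by continuity for $h=L$. ∎

We turn to the converse. The next lemma converts a growing solution into losses.

**Lemma III.4.** Let $r>1$, and let the orthogonal $d\times d$ matrix $U$ act on each agent's vector. Suppose that $r^tU^t(e,p,u)$ is a real solution of the unforced system, with $e\ne0$ and $\mathbf 1^Tp=0$. Suppose also that $u_i=H_ie_i$, where $0\preceq H_i\preceq LI$ and $\frac1n\sum_iH_i\succeq\mu I$. Then (1) diverges on
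$$f_{i,t}(x)=\tfrac12x^TU^tH_iU^{-t}x+p_i^Tx.$$
Furthermore, for $0\le\mu'\le L$, a symmetric $H_i$ with $H_ie_i=u_i$ and spectrum in $[\mu',L]$ exists whenever $e_i\ne0$ and
$$\langle e_i,u_i\rangle\ge\|u_i\|^2/L+\mu'\|e_i\|^2.\tag{6}$$

*Proof.* Here $x_t^\star=0$ and $g_t^\star=p$, so both path-lengths vanish. Starting from $x_0=e$, induction in (3) gives $e_t=r^tU^te$. Hence $R_T^d\ge\frac\mu2r^{2T}\|e\|^2$.

Expanding the square shows that (6) implies $\|u_i-\frac{L+\mu'}2e_i\|\le\frac{L-\mu'}2\|e_i\|$. Take $H_i$ to be $\frac{L+\mu'}2I$ plus a multiple of a reflection that maps $e_i$ to $u_i-\frac{L+\mu'}2e_i$. ∎

The inequality $L\Theta>1$ provides (6) only after summation over the agents. A third coordinate makes it hold for each of them.

**Lemma III.5.** Suppose that $L\theta(z_0)>1$ for some $z_0\ne1$ on the unit circle. Then, for some $\mu>0$, (1) diverges on agentwise strongly convex, $L$-smooth quadratics on $\mathbb R^3$ whose Hessians change by at most $2L|z_0-1|$ per step.

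*Proof.* Choose $u\in\mathbb C^n$ and $e=-G(z_0)u$ such that the numbers $\sigma_i=\mathrm{Re}(e_i^*u_i)-|u_i|^2/L$ have mean $\bar\sigma>0$. Put $c_i=\bar\sigma-\sigma_i$, and fix $N>0$ so large that $c_i^2<N^2L\bar\sigma$ for all $i$.

For $r>1$, consider the mode at $rz_0$ with input $u$, and the real mode $(e',p',u')$ at $r$ with input
$$u'=c/N-(r-1)k\mathbf 1.$$
As $r\downarrow1$, we have $(r-1)(rI-W)^{-1}\to J$. Since $c\perp\mathbf 1$, it follows that $G(r)c$ tends to a multiple of $\mathbf 1$, and that $(r-1)G(r)\mathbf 1\to\bar\alpha\mathbf 1$. We can therefore fix the constant $k$ so that $e'\to N\mathbf 1$.

Combine the two modes in $\mathbb C\times\mathbb R=\mathbb R^3$. They form a solution as in Lemma III.4, where $U$ multiplies the first factor by $z_0$ and fixes the second. For the combined vectors, $\langle e_i,u_i\rangle-\|u_i\|^2/L$ tends to
$$\sigma_i+c_i-\frac{c_i^2}{N^2L}=\bar\sigma-\frac{c_i^2}{N^2L}>0.$$
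For $r$ close to $1$, (6) thus holds for all $i$ with some $\mu'=\mu>0$, and Lemma III.4 applies. The bound on the change of the Hessians follows from $\|U-I\|=|z_0-1|$. ∎

It remains to express $\Theta$ in terms of the network. With $[\cdot]_+$ denoting the positive part, define
$$\Omega=\sup_{w\in\mathbb R^n,\ \Lambda w\ne0}\ \frac{[-\langle\Lambda w,Aw\rangle]_+}{\|w\|\,\|\Lambda^2w\|+\|\Lambda w\|^2}.\tag{7}$$

**Lemma III.6.** Let $W$ be lazy, $z=e^{\mathrm i\vartheta}$ with $0<|\vartheta|<\pi$, and $\omega=2\tan(\vartheta/2)$. Then $\theta(z)$ is within $3\alpha$ of
$$\max_{w\in\mathbb R^n\setminus\{0\}}\frac{-2\langle\Lambda w,Aw\rangle}{\omega^2\|w\|^2+2\|\Lambda w\|^2+\omega^{-2}\|\Lambda^2w\|^2}.\tag{8}$$
Consequently, $|\Theta-\Omega|\le3\alpha$.

*Proof.* We have $1/s=-1/2+1/(\mathrm i\omega)$. Put
$$X=sM^{-1}=\Big(I-\frac\Lambda2+\frac\Lambda{\mathrm i\omega}\Big)^{-1},\qquad Z=\Big(I+\frac\Lambda{\mathrm i\omega}\Big)^{-1},\qquad G_c=\frac{ZAZ}{\mathrm i\omega}.$$
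Since $0\preceq\Lambda\preceq I$, we have $\|X\|\le2$, $\|WX\|\le1$, $\|Z\|\le1$ and $\|\Lambda X\|\le|\omega|$. The identity $X-Z=\frac12\Lambda XZ$ then gives $\|X-Z\|\le|\omega|/2$ and $\|WX-Z\|\le3|\omega|/2$. As $G=s^{-1}WXAX$, the matrix
$$G-G_c=-\tfrac12WXAX+\frac{WXA(X-Z)+(WX-Z)AZ}{\mathrm i\omega}$$
has norm at most $3\alpha$.

With $S=\omega^2I+\Lambda^2$, the Hermitian part of $G_c$ is the real matrix $\omega^2S^{-1}(\Lambda A+A\Lambda)S^{-1}$. The Rayleigh quotient of its negative at $Sw$ is the fraction in (8). The denominator of that fraction is smallest at $\omega^2=\|\Lambda^2w\|/\|w\|$, and a constant $w$ gives the value zero. Hence the supremum of (8) over $\omega$ is $\Omega$. The point $z=-1$ is covered by continuity. ∎

Let $\psi$ be the solution of the Poisson equation
$$\Lambda\psi=A\mathbf 1-\bar\alpha\mathbf 1,\qquad\mathbf 1^T\psi=0,$$
and write $\mathrm{sd}(\psi)=\|\psi\|/\sqrt n$ and $\mathrm{osc}(\psi)=\max_i\psi_i-\min_i\psi_i$.

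**Lemma III.7.** We have $\mathrm{sd}(\psi)\le\Omega\le\min\{\mathrm{osc}(\psi),\ \delta\alpha/(2\gamma)\}$.

*Proof.* For the lower bound, assume $\psi\neq0$, solve $\Lambda^2\phi=\psi$, and take $w=\mathbf 1-\varepsilon\phi$. The numerator in (7) is $\varepsilon\|\psi\|^2+O(\varepsilon^2)$, and the denominator is $\varepsilon\sqrt n\|\psi\|+O(\varepsilon^2)$. Let $\varepsilon\downarrow0$.

For the upper bounds, put $v=\Lambda w$ and $q_i=w_iv_i$. Since $\sum_iq_i\ge0$ and $\mathbf 1^T\Lambda q=0$,
$$-\langle\Lambda w,Aw\rangle=-\bar\alpha\sum_iq_i-\langle\psi,\Lambda q\rangle\le\tfrac12\mathrm{osc}(\psi)\|\Lambda q\|_1.$$
The product rule
$$(\Lambda q)_i=w_i(\Lambda v)_i+v_i^2-\sum_jW_{ij}(w_i-w_j)(v_i-v_j)$$
and the Cauchy–Schwarz inequality give
$$\|\Lambda q\|_1\le\|w\|\|\Lambda v\|+\|v\|^2+2\sqrt{\langle w,v\rangle\langle v,\Lambda v\rangle}\le2\big(\|w\|\|\Lambda v\|+\|v\|^2\big).$$
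Hence $\Omega\le\mathrm{osc}(\psi)$. Finally, $A$ is within $\delta\alpha/2$ of a positive multiple of $I$. The numerator in (7) is therefore at most $\frac{\delta\alpha}2\|w\|\|\Lambda w\|\le\frac{\delta\alpha}{2\gamma}\|w\|\|\Lambda^2w\|$. ∎

**Theorem III.8.** Fix $W$ satisfying Assumption II.2, positive step sizes, and $L$.

1. If $L\Theta<1$, then for every $\mu\in(0,L]$ and every $d$, (1) is horizon-free on the losses of Assumption II.1.
2. If $L\Theta>1$, then for some $\mu>0$, (1) diverges on agentwise strongly convex, $L$-smooth quadratics on $\mathbb R^3$.
3. If $W$ is lazy, then
$$\max\Big\{\frac{\bar\alpha}2,\ \mathrm{sd}(\psi)-3\alpha\Big\}\le\Theta\le3\alpha+\min\Big\{\mathrm{osc}(\psi),\ \frac{\delta\alpha}{2\gamma}\Big\}.$$
4. If $W$ is lazy and $L(\mathrm{sd}(\psi)-3\alpha)>1$, then for every $\eta>0$ the Hessians in part 2 can be chosen to change by at most $\eta$ per step, with $\mu$ depending on $\eta$.

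*Proof.* Parts 1–3 follow from Lemmas III.2–III.7. For part 4, use $w=\mathbf 1-\varepsilon\phi$ in (8), with $\omega^2=\|\Lambda^2w\|/\|w\|$. As $\varepsilon\downarrow0$, we get $z\to1$ and $\liminf\theta(z)\ge\mathrm{sd}(\psi)-3\alpha$. Now apply Lemma III.5. ∎

**Remark III.9.** For lazy $W$, part 1 covers all positive step sizes with $\alpha L\le\gamma/4$, whatever their ratios and whatever $\kappa$. It also covers equal step sizes with $\alpha L<1/3$ on every lazy network. The explicit range in [2] is for equal step sizes and has $\alpha L=O(\gamma/\kappa)$, although its proof uses neither laziness nor convexity of the local losses.

## IV. Dependence on the Condition Number

The losses of Lemma III.5 may be badly conditioned. We now fix $\kappa$ and find the worst case over lazy networks. Throughout this section, $0<\delta<1$.

Consider a mode with $|z|=1$ and $z\ne1$. Put $a=A/\alpha$, $\hat u=\alpha u$, $y=sM^{-1}\hat u$ and $v=-M^{-1}ay$, so that
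$$e=Wv,\qquad Mv=-ay,\qquad My=s\hat u.\tag{9}$$
Write $\nu=\|\hat u\|$, $Y=\|y\|$ and $E=\langle v,\Lambda v\rangle$. For $w\in[0,1]$ we have $1-w\le|z-w|$, and hence $|s|\le2|z-w|$. Since $W$ is lazy, (9) gives
$$\|\Lambda v\|\le Y,\qquad|s|\|v\|\le2Y,\qquad Y\le2\nu,\qquad\|\Lambda y\|\le|s|\nu.\tag{10}$$
It also gives the identities
$$\langle y,ay\rangle=-s^*\langle v,y\rangle-\langle\Lambda v,y\rangle,\qquad s\langle v,\hat u\rangle=s\langle v,y\rangle+\langle\Lambda v,y\rangle.\tag{11}$$
Adding them and using $s+s^*=-|s|^2$, we find $\langle v,\hat u\rangle=(2+s^*)\langle v,y\rangle-\langle y,ay\rangle/s$. With $e=v-\Lambda v$ and (10), this yields
$$\mathrm{Re}\langle e,\hat u\rangle\le2\,\mathrm{Re}\langle v,y\rangle+\tfrac52Y^2+Y\nu\le2\,\mathrm{Re}\langle v,y\rangle+12\nu^2.\tag{12}$$

**Lemma IV.1.** Let $W$ be lazy, and let $m$ be as in Lemma III.1. If $\ell\le1/200$ and $2400\,\delta^3\ell\le m$, then (1) is horizon-free on the corresponding class.

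*Proof.* Since $m\le\ell$, we have $\delta\le1/2$, so $0\preceq a^{-1}-I\preceq2\delta I$. Substituting $y=-a^{-1}(sv+\Lambda v)$ in (12) gives
$$\mathrm{Re}\langle e,\hat u\rangle+2E\le44\nu^2+4\delta\|v\|\|\Lambda v\|.$$
Let $\Pi$ project onto the eigenspaces of $\Lambda$ with eigenvalue above $\beta=72\delta\ell$. Then $\|(I-\Pi)\Lambda v\|\le\sqrt{\beta E}$, and
$$\|\Pi\Lambda v\|\le\|\Pi ay\|\le\|\Pi y\|+\delta Y\le|s|\nu/\beta+2\delta\nu.$$
By (10) and Young's inequality,
$$4\delta\|v\|\|\Lambda v\|\le E+8\delta^2\beta\|v\|^2+18\delta\nu^2/\beta.$$
Since $\|v\|^2\le2\|e\|^2+8\nu^2$ and $\langle e,\Lambda e\rangle\le E$, every nonzero mode satisfies
$$\mathrm{Re}\langle e,\hat u\rangle+\langle e,\Lambda e\rangle\le\Big(45+\frac1{4\ell}\Big)\nu^2+1152\,\delta^3\ell\|e\|^2<\frac{\nu^2}{2\ell}+\frac m2\|e\|^2.$$
Thus $Q_0+Q_1<0$.

This holds for every step-size matrix on the segment from $\alpha I$ to $A$. Since $u=Le$ implies $Q_0+Q_1\ge0$, and by (5), no eigenvalue of $F_L$ meets the unit circle along the segment. At $\alpha I$ we have $L\Theta\le3\ell<1$, so $F_L$ is stable there by Lemma III.3. It is therefore stable at $A$, and Lemma III.2 applies. ∎

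The matching example has two groups with slightly different step sizes. A third group, when present, supplies the strong convexity.

**Lemma IV.2.** Let $\ell\le2$ and $\kappa\ge2$. Put $\epsilon=\delta/16$, $\ell_0=(1-\epsilon)\ell$ and $\lambda=\epsilon\ell_0/16$, and suppose that $\gamma\le\lambda$. Suppose also that

(a) $\gamma/\kappa\le\epsilon^2\lambda/200$, or (b) $\kappa\epsilon^3\ge80$.

Then (1) diverges for some lazy $W$, step sizes in $[(1-\delta)\alpha,\alpha]$, and quadratics on $\mathbb R^2$ that satisfy Assumptions II.1 and II.2. In case (b), $n=2$ and the losses are agentwise strongly convex.

*Proof.* Take groups $\mathcal S_+,\mathcal S_-,\mathcal S_0$ of sizes $\lfloor\kappa\rfloor-1,\lfloor\kappa\rfloor-1,2$ in case (a), and $1,1,0$ in case (b). Put $\chi=|\mathcal S_0|/n$, $\gamma_1=\gamma\chi$ and $\gamma_2=\gamma-\gamma_1$. In case (a), $1/\kappa\le\chi\le2/\kappa$. In both cases, $\gamma_1\le\epsilon^2\lambda/100$.

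Let $\Pi'$ project onto the zero-sum vectors supported on $\mathcal S_+\cup\mathcal S_-$, and set
$$\Lambda=\gamma(I-J)+(\lambda-\gamma)\Pi'.$$
Then $W=I-\Lambda$ is lazy and satisfies Assumption II.2. Let the diagonal matrix $B$ equal $1\pm\epsilon$ on $\mathcal S_\pm$ and $1$ on $\mathcal S_0$. Take $A=\alpha_0B^{-1}$, where $\alpha_0=(1-\epsilon)\alpha$.

Write $[c,h,b]$ for the vector equal to $c\pm h$ on $\mathcal S_\pm$ and to $b$ on $\mathcal S_0$. Then
$$\Lambda[c,h,b]=[\gamma_1(c-b),\lambda h,\gamma_2(b-c)],\qquad B[c,h,b]=[c+\epsilon h,h+\epsilon c,b].$$
Put $\omega=\lambda\sqrt\epsilon$ and $z=1+\mathrm i\omega$, so that $|z|>1$ and $s=\mathrm i\omega$. For $v=[1,-\epsilon/2,b]$, define $e=Wv$ and $\tilde u=-MBMv/s$. By (4), $e$ and $u=\tilde u/\alpha_0$ belong to a mode at $z$. With
$$\zeta=(2+\gamma/s)(1-b)-\tfrac{\epsilon^2}2(1+\lambda/s),$$
the values on the three groups are
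$$\begin{aligned}e_\pm&=1\mp\tfrac\epsilon2(1-\lambda)-\gamma_1(1-b),\\ \tilde u_\pm&=\tfrac{\epsilon^2\lambda}2-\mathrm i\omega\Big(1-\tfrac{\epsilon^2}2\pm\tfrac{1+\epsilon}2\Big)-\gamma_1\big(\zeta\pm\epsilon(1-b)(1+\lambda/s)\big),\\ e_0&=b+\gamma_2(1-b),\qquad\tilde u_0=-sb+\gamma_2\zeta.\end{aligned}$$
For $|b|\le\sqrt\epsilon\le1/4$, we have $|\zeta|\le2/\sqrt\epsilon$, $|\mathrm{Re}\,\zeta|\le3.6$ and $|\epsilon(1-b)(1+\lambda/s)|\le0.4$.

In case (b), set $b=0$. In case (a), we require $\tilde u_0=\ell_0e_0$, that is,
$$b=\frac{\gamma_2\big(\zeta-\ell_0(1-b)\big)}{\ell_0+s}.$$
On the disc $|b|\le\sqrt\epsilon$, the right side is affine in $b$ and has modulus at most $3\lambda/(\ell_0\sqrt\epsilon)\le\sqrt\epsilon$. So it has a fixed point there, and we may give the agents of $\mathcal S_0$ the Hessian $LI$.

The bounds above give $\mathrm{Re}\,\tilde u_\pm\ge0.46\,\epsilon^2\lambda$, $|\tilde u_\pm|\le1.6\,\omega$, $|e_\pm-1|\le0.04$ and $|\mathrm{Im}\,e_\pm|\le\gamma_1$. Hence
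$$\mathrm{Re}(e_\pm^*\tilde u_\pm)\ge0.4\,\epsilon^2\lambda,\qquad|\tilde u_\pm|^2/\ell_0\le0.16\,\epsilon^2\lambda.$$
Thus (6) holds on $\mathcal S_\pm$ with $\mu'=0$. In case (a), the average Hessian is then at least $\chi LI\succeq\mu I$. In case (b), we also have $(\ell_0/\kappa)|e_\pm|^2\le0.22\,\epsilon^2\lambda$, so (6) holds with $\mu'=\mu$. Apply Lemma III.4 in $\mathbb C=\mathbb R^2$, with $r=|z|$ and $U$ the multiplication by $z/|z|$. ∎

**Theorem IV.3.** There are absolute constants $c,C>0$ such that the following holds for all $\gamma\in(0,1]$, $\delta\in(0,1)$ and $\kappa\ge2$. Consider lazy networks satisfying Assumption II.2, step sizes in $[(1-\delta)\alpha,\alpha]$, and losses satisfying Assumption II.1. Let
$$\Phi=\min\Big\{1,\ \frac\gamma\delta+\frac\gamma{\kappa\delta^3}\Big\}.$$
If $\alpha L\le c\Phi$, then (1) is horizon-free for all such networks and step sizes. If $\alpha L\ge C\Phi$, then it diverges on some such instance with $d=2$.

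For agentwise strongly convex losses, the same holds with $\Phi=1$ when $\kappa\delta^3\le c$, and with $\Phi=\min\{1,\gamma/\delta\}$ when $\kappa\delta^3\ge C$.

*Proof.* Take $c=1/14400$ and let $\ell\le c\Phi$. If $\ell\le\gamma/\delta$, then $L\Theta\le3\ell+1/2<1$, and Theorem III.8 applies. Otherwise, in the general case, $m=\gamma/(3\kappa)$ and $\delta^3\ell\le2c\gamma/\kappa=6cm$, so Lemma IV.1 applies. In the agentwise case with $\kappa\delta^3\le c$, that lemma applies with $m=\ell/\kappa$.

If $\ell>2$, then equal step sizes, the losses $\frac L2\|x\|^2$ and a common starting point give $x_t=(1-\ell)^tx_0$. If $C\Phi\le\ell\le2$ and $C$ is large, the hypotheses of Lemma IV.2 hold. We use case (a) for general losses and case (b) for agentwise strongly convex ones. ∎

In particular, for agentwise strongly convex losses, step sizes of order $1/L$ work on all lazy networks up to a mismatch of order $\kappa^{-1/3}$, and no further.

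## V. Examples

In this section, we evaluate Theorem III.8 on specific lazy networks. In each of them $\bar\alpha\ge\alpha/2$, so that $\Theta\asymp\alpha+\Omega$.

*One cautious agent on a ring.* Number the agents $0,\dots,n-1$ cyclically, with $n\ge3$, $W_{ii}=1/2$ and $W_{i,i\pm1}=1/4$. Agent $0$ uses the step size $(1-\delta)\alpha$, and all others use $\alpha$. Up to an additive constant, $\psi_j=2\delta\alpha\,j(n-j)/n$. The variance of $j(n-j)$ over the agents is $(n^2-1)(n^2+11)/180$. Lemma III.7 therefore gives
$$\delta\alpha n/7\le\Omega\le\delta\alpha n/2.$$
The critical value of $\alpha L$ is of order $1/(1+\delta n)$, compared with order one for equal step sizes.

*Independent choices on a torus.* Let $W$ be the simple random walk with holding probability $1/2$ on $(\mathbb Z/N)^D$, where $N\ge3$ and $D\le3$. Each agent independently picks $\alpha$ or $(1-\delta)\alpha$ by a fair coin, with $\delta\le1/2$. We claim that
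$$\mathbb E\,\Theta\asymp\alpha\big(1+\delta N^{2-D/2}\big).$$
The eigenvalues of $\Lambda$ are $\lambda_k\asymp|k|^2/N^2$, for integer vectors $k\in(-N/2,N/2]^D$. Let $\phi$ be a real unit eigenvector for the smallest nonzero eigenvalue $\lambda_{\min}$. Then $\mathrm{sd}(\psi)\ge|\langle\phi,A\mathbf 1\rangle|/(\lambda_{\min}\sqrt n)$. Khintchine's inequality gives $\mathbb E|\langle\phi,A\mathbf 1\rangle|\asymp\delta\alpha$, which proves the lower bound.

For the upper bound, $\psi_i-\psi_j$ is a weighted sum of independent signs, with variance
$$\frac{\delta^2\alpha^2}{4n}\sum_{k\ne0}\frac{|1-e^{2\pi\mathrm ik\cdot(i-j)/N}|^2}{\lambda_k^2}\le C'\delta^2\alpha^2N^{4-D}\Big(\frac{|i-j|}N\Big)^{1/2}.$$
Here we used $|1-e^{\mathrm ix}|^2\le4|x|^{1/2}$ and the convergence of $\sum_{k\neq0}|k|^{-7/2}$. Dudley's inequality [16] bounds the expected range of such a process by a constant times $\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$, where $\mathcal N(r)$ is the covering number in the standard-deviation metric. The diameter in that metric is $O(\delta\alpha N^{2-D/2})$. At radius $\varepsilon\delta\alpha N^{2-D/2}$ with $\varepsilon\le1$, the covering number is $O(\varepsilon^{-4D})$. Hence $\mathbb E\,\mathrm{osc}(\psi)=O(\delta\alpha N^{2-D/2})$, and the claim follows.

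*Two agents.* Let $n=2$ and $W=I-\gamma(I-J)$, with step sizes $\alpha$ and $(1-\delta)\alpha$. Then $\mathrm{sd}(\psi)=\Omega=\delta\alpha/(2\gamma)$, so two of the bounds in Lemma III.7 are attained. The next lemma shows that the resulting restriction disappears when the Hessians are fixed, as they are in the least-squares experiment of [2].

**Lemma V.1.** Let $W=I-\gamma(I-J)$ for any $n$ and $\gamma\in(0,1]$, and let $\delta\le1/64$ and $\ell\le1/32$. Fix $0\preceq H_i\preceq LI$ with $\sum_iH_i\succ0$. Then the unforced system closed by $u_i=H_ie_i$ is stable. Hence (1) is horizon-free on the quadratic losses with these Hessians.

*Proof.* The allowed pairs $(A,H)$ form a convex set. It contains $(\alpha I,LI)$, where stability follows from Lemma III.3. It therefore suffices to exclude eigenvalues on the unit circle. The value $z=1$ is excluded by (5).

For $z\ne1$, use the notation of (9), and note that $\nu,Y>0$. Since $\nu\le\ell\|v\|$, (10) gives $|s|\nu\le2\ell Y$ and $|s|\le4\ell$. Each $\langle e_i,\hat u_i\rangle$ is real, and $v=e+\Lambda v$. Thus
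$$\sum_i|\mathrm{Re}(s\langle v_i,\hat u_i\rangle)|\le\tfrac12|s|^2\|v\|\nu+|s|Y\nu\le4\ell Y^2.\tag{13}$$
Subtracting the identities (11) gives
$$\langle y,ay\rangle=s\langle v,\hat u\rangle+|s|^2\langle v,y\rangle-2\langle\Lambda v,y\rangle.$$
Since $\|\Lambda v\|^2=\gamma E$, taking real parts yields $(1-\delta-12\ell)Y^2\le2\sqrt{\gamma E}\,Y$. So $Y^2\le16\gamma E$.

Put $q_i=\mathrm{Re}\langle v_i,y_i\rangle$ and $q_0=\mathrm{Re}\langle\bar v,\bar y\rangle$. Then
$$\gamma(q_i-q_0)=\mathrm{Re}\langle v_i,(\Lambda y)_i\rangle+\mathrm{Re}\langle(\Lambda v)_i,\bar y\rangle.$$
By $\Lambda y=s(\hat u-y)$, (10) and (13), we obtain $\sum_i|q_i-q_0|\le4Y^2/\gamma\le64E$. Also, $\sum_ia_iq_i=\frac12|s|^2\|v\|^2-E\le8\nu^2-E$. Therefore
$$\bar a\sum_iq_i=\sum_ia_iq_i-\sum_i(a_i-\bar a)(q_i-q_0)\le8\nu^2-E+64\delta E\le8\nu^2.$$
Now (12) gives $\mathrm{Re}\langle e,\hat u\rangle\le29\nu^2$. This contradicts $\langle e,\hat u\rangle\ge\nu^2/\ell\ge32\nu^2$. ∎

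For the two agents above, take $\delta=1/64$, $\ell=1/32$ and $\gamma\le1/5000$. By part 4 of Theorem III.8, (1) diverges on strongly convex quadratics whose Hessians move as slowly as we wish. By Lemma V.1, freezing these losses at any time gives a problem that the same algorithm solves at a linear rate.

## VI. CONCLUSIONS

We determined, apart from the boundary case $L\Theta=1$, which step sizes make online gradient tracking horizon-free at all condition numbers, for convex local losses on a fixed undirected network and with gradient variation measured at the minimizers. For lazy weights, the answer is controlled by a Poisson equation whose source is the vector of step sizes, and we found the worst case at each $\kappa\ge2$ up to constants. We did not optimize the constant $K$ in (2). The weaker bound with the supremum measure $\mathcal V_T$ may hold for a larger set of step sizes.
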